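# TOPOLOGY LIMITS THE SMOOTHNESS OF FLOW MATCHING ON COMPACT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian Flow Matching regresses the mean velocity of a minimizing geodesic between two independent random points. Convergence rates for the method depend on the smoothness of this field. We ask which compact manifolds give a smooth field for all smooth data, and find an obstruction in the fundamental group. On an orientable surface of genus at least two, for every metric and every pair of smooth positive densities, the interpolating density fails to have square-integrable second derivatives. The same holds for the velocity of a generic target, and the threshold is sharp. In any dimension, if the centre of the fundamental group has infinite index, the velocity of a generic target has finite smoothness for an open dense set of metrics. Among analytic manifolds of nonpositive curvature, smooth data always give a smooth velocity exactly on flat tori.

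## 1 INTRODUCTION

Riemannian Flow Matching (RFM) (Chen & Lipman, 2024) joins a base sample to an independent data sample by a minimizing geodesic and learns the conditional mean of its velocity. Baheri analyzes this procedure on compact manifolds as a nonparametric regression. His bound has a statistical term $n^{-\beta/(2\beta+d)}$ and an approximation term, and curvature and injectivity radius appear only in its constants.

For standard function classes, $\beta$ is an order of smoothness. A large $\beta$ helps only if the regression target is that smooth, so the manifold could affect the exponent through the target. The training labels jump across the cut locus, but averaging often removes the jumps. It does so on the circle, the sphere and the flat torus, the three spaces in Baheri's experiments. This leads to our question: *on which manifolds do smooth data give a smooth regression target, and can a good choice of metric always arrange it?*

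**Our contributions.** We show that topology can rule out every metric.

- **A sharp obstruction on surfaces.** In genus at least two, no metric and no smooth positive densities make the interpolating density twice differentiable in $L^2$. For generic targets the velocity has the same defect. Suitable metrics attain every lower Sobolev order (Theorem 1).
- **An obstruction in every dimension.** If the centre of $\pi_1$ has infinite index, smoothness is finite for an open dense set of metrics (Theorem 2). Tori, in contrast, carry an open set of metrics with smooth velocities (Proposition 1).
- **A classification in nonpositive curvature.** For analytic metrics, only flat tori have smooth velocities for all smooth targets (Theorem 3).

**Organization.** Section 2 reviews earlier work, Section 3 states the results, and Section 4 compares examples. All proofs are in the appendices.

## 2 RELATED WORK

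**Flow matching theory.** Error bounds for Euclidean flow matching (Lipman et al., 2023) rely on regularity of the velocity (Benton et al., 2024; Stéphanovitch, 2026). On manifolds, Baheri assumes a Lipschitz velocity. Guan et al. (2026) obtain total variation rates assuming a $C^2$ velocity, and in the compact case they verify this on round spheres. By Theorem 1, their hypothesis fails for generic targets on every orientable surface of higher genus. Cai et al. (2026) study the discontinuity of individual labels at the cut locus. Our results concern the singularities that survive averaging.

**Cut loci and transport.** Lipschitz regularity of the cut time is due to Itoh & Tanaka (2001) and Li & Nirenberg (2005). Castelpietra & Rifford (2010) prove semiconcavity of the conjugate time. Horja (1997) uses curvature hypotheses to find points joined by many minimizing geodesics. For optimal transport, negative curvature at one point already destroys regularity (Loeper, 2009). The obstruction here behaves differently: it is present on flat Klein bottles and absent on some nonflat tori.

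**Borrowed tools.** The count in Lemma 5 is a geometric form of the trisection lemma of Chapuy (2011). Its area estimate is the classical argument for the simplicial volume of a surface (Gromov, 1982). Polygons dual to a cut locus appear in Bowditch & Epstein (1988). Lemma 3 begins with the description of singular sets of convex functions by Zajíček (1979).

## 3 MAIN RESULTS

### 3.1 SETTING AND REGRESSION TARGET

Let $(\mathcal M,g)$ be a smooth, closed, connected manifold of dimension $d\ge2$. A *segment* is a minimizing geodesic. It is *conjugate* if its endpoints are conjugate along it. Draw $X_0\sim\rho_0$ and $X_1\sim\rho$ independently, and let $(X_t)_{0\le t\le1}$ be the almost surely unique segment between them. The regression target is
$$v_\rho(t,x)=\mathbb E[\dot X_t\mid X_t=x].$$

For $u\in T_x\mathcal M$, put $z=\exp_x(-tu)$ and $y=\exp_x((1-t)u)$. Let $\Omega_{t,x}$ be the set of $u$ for which this geodesic from $z$ to $y$ minimizes. In polar coordinates,
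$$\Omega_{t,x}=\{r\theta:\ |\theta|=1,\ 0\le r\le\tau(t,x,\theta)\},$$
with $\tau$ positive and continuous. The geodesic flow preserves Liouville measure, so the density and flux of $X_t$ are
$$(p_\rho,j_\rho)(t,x)=\int_{\Omega_{t,x}}(1,u)\,\rho_0(z)\rho(y)\,J\,du,\qquad v_\rho=j_\rho/p_\rho. \tag{1}$$
Here $J$ is the Jacobian of $\exp_z$ at the initial velocity. It is smooth, and it is positive on $\Omega_{t,x}$ except at conjugate segments, where it vanishes. Formula (1) defines continuous $p_\rho,j_\rho$ for any $\rho\in C^\infty(\mathcal M)$, linearly in $\rho$.

We measure spatial smoothness away from the endpoint times, using
$$\mathcal H^s=L^2_{\rm loc}\big((0,1);H^s(\mathcal M)\big).$$

### 3.2 ASSUMPTIONS

**Assumption 1** (Smooth data). *The base density $\rho_0$ is fixed, smooth and positive. Targets $\rho$ are smooth and positive.*

This assumption holds throughout. Scaling $\rho$ does not change $v_\rho$, so we do not normalize. A property holds for *generic* targets if it holds on a residual set in the $C^\infty$ topology.

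**Assumption 2** (Topology). *The centre of $\pi_1(\mathcal M)$ has infinite index.*

A torsion-free group whose centre has finite index is abelian, by Schur's theorem. Assumption 2 therefore holds for every aspherical manifold that is not homotopy equivalent to a torus.

### 3.3 OBSTRUCTIONS: TOPOLOGY ⇒ FINITE SMOOTHNESS

**Theorem 1** (Surfaces, every metric). *Let $\mathcal M$ be an orientable surface of genus $h\ge2$.*

*(a) For every metric and every target, $p_\rho\notin\mathcal H^2$ and $v_\rho\notin C^3([0,1)\times\mathcal M)$.*

*(b) For every metric, $v_\rho\notin\mathcal H^2$ for generic targets.*

*(c) For a dense set of negatively curved metrics, $p_\rho,v_\rho\in\mathcal H^s$ for every target and every $s<2$.*

**Remark 1** (How topology enters). Follow a branch point $Y(z)$ of the cut locus of $z$. Topology forces some of the maps $Y$ to reverse orientation. The geodesic homotopy from the identity to such a map must become singular at an intermediate time, which creates a caustic in $p_\rho$. The main difficulty is that the weight $J$ could vanish on all these caustics, as it does for the antipodal map of the sphere. A second topological argument excludes this.

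**Theorem 2** (Every dimension). *Under Assumption 2, there is a $C^\infty$-open dense set of metrics for which $v_\rho\notin\mathcal H^{d+1}$ for generic targets.*

**Theorem 3** (Analytic metrics). *Suppose that $g$ is real analytic and has no conjugate segment. Under Assumption 2, for each $t\in(0,1)$, the field $v_\rho(t,\cdot)$ is not $C^\infty$ for generic targets.*

*In particular, an analytic metric of nonpositive curvature gives smooth velocities for all targets if and only if $(\mathcal M,g)$ is a flat torus.*

For a class $\mathcal F$ of fields, the approximation term in Baheri's bound is
$$\mathcal E_{\rm approx}(\mathcal F)=\inf_{w\in\mathcal F}\|w-v_\rho\|_{L^2(p_\rho\,dx\,dt)}.$$

**Corollary 1** (Saturation of approximation). *Fix any metric on an orientable surface of genus at least two, and a generic target.*

*(i) If $\mathcal F$ is bounded in $L^2((0,1);H^2)$, then $\mathcal E_{\rm approx}(\mathcal F)>0$. This includes spatial Hölder and Sobolev balls of any radius and any order $\beta\ge2$.*

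*(ii) Let $\mathcal F_N$ consist of combinations of the first $N$ eigenfields of the connection Laplacian, with arbitrary time dependence. Then $\mathcal E_{\rm approx}(\mathcal F_N)$ is not $O(N^{-\beta/2})$ for any $\beta>2$.*

**Remark 2** (Bounded schedules). Baheri's label $\log_x(X_1)/(1-t+\sigma)$ has conditional mean $\frac{1-t}{1-t+\sigma}v_\rho$. The factor is smooth and positive for $t<1$, so all the results apply to that target too.

**Summary.** In genus at least two, a fixed smoothness ball with nominal exponent $\beta/(2\beta+2)\ge1/3$ leaves a positive approximation error for generic $C^\infty$ data. No change of metric removes it.

## 4 EXAMPLES

The following positive result shows that a topological hypothesis is needed in Theorem 2.

**Proposition 1** (Smooth cases). *The field $v_\rho$ is smooth on $[0,1]\times\mathcal M$ for every target if $g$ is homogeneous. The same holds for a nonempty open set of metrics on the torus $T^d$.*

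An orientable closed surface therefore admits a metric with smooth velocities for all targets exactly when its genus is at most one.

Table 1: Regularity of the velocity for smooth data. Negative entries refer to generic targets.

| Manifold | Metrics | Velocity |
|---|---|---|
| Spheres, tori, $SO(3)$ | homogeneous | $C^\infty$ |
| $T^d$ | a nonempty open set | $C^\infty$ |
| Klein bottle | flat | not $C^\infty$ |
| Closed hyperbolic manifolds | hyperbolic | not $C^\infty$ |
| Orientable surfaces of genus $\ge2$ | all | not $\mathcal H^2$ |
| Aspherical, not a homotopy torus | an open dense set | not $\mathcal H^{d+1}$ |

A flat torus and a flat Klein bottle can have the same dimension, curvature and injectivity radius. These quantities thus do not determine the smoothness of the regression target.

## 5 CONCLUSION

The fundamental group can limit the smoothness of the RFM velocity, and on orientable surfaces of higher genus the best possible Sobolev threshold is exactly two. For $d\ge3$ and for nonorientable surfaces we do not treat every smooth metric, and we do not claim that the order $d+1$ is optimal. Corollary 1 concerns standard approximation classes. It is not a minimax lower bound, and it does not apply to classes built from the cut locus itself.

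## A COMMON TOOLS

For a segment from $z$ to $y$, write $\xi\in T_z\mathcal M$ and $\eta\in T_y\mathcal M$ for its initial and terminal unit velocities. We use these standard facts.

- Distinct segments with the same endpoints have disjoint interiors and distinct directions at both ends.
- A proper subsegment is uniquely minimizing and nonconjugate.
- Off the diagonal, $\operatorname{dist}$ is locally semiconcave, uniformly for nearby metrics, and each $(-\xi,\eta)$ is a supergradient.

Let $\Gamma$ be the deck group of the universal cover $\widetilde{\mathcal M}$. For $z,y\in\widetilde{\mathcal M}$, put $d_\gamma(y)=\operatorname{dist}(\gamma z,y)$, and let $\Lambda(z,y)$ be the finite set of $\gamma$ minimizing $d_\gamma(y)$. This set is upper semicontinuous in $(g,z,y)$. A segment between the projected points has *class* $\gamma\in\Lambda(z,y)$ if its lift ending at $y$ starts at $\gamma z$. For $\gamma\in\Lambda(z,y)$, the first variation formula gives, uniformly for bounded $a$,
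$$d_\gamma(\exp_y(sa))=d_\gamma(y)+s\min_{\eta\text{ of class }\gamma}\eta\cdot a+o(s),\qquad s\downarrow0. \tag{2}$$

**Lemma 1** (From density to velocity). *Let $m\ge1$ be an integer, let $\nu$ be a finite measure with compact support in $(0,1)$, and put $\mathcal X=L^2(\nu;H^m)$. If $p_\psi\notin\mathcal X$ for some $\psi\in C^\infty(\mathcal M)$, then $v_\rho\notin\mathcal X$ for generic targets.*

*Proof.* The sets $\{\rho:\|v_\rho\|_{\mathcal X}\le N\}$ are closed by lower semicontinuity. Suppose that one contains a nonempty open set $\mathcal U$, and fix $\rho\in\mathcal U$ and $(t_0,x_0)$.

Choose a short vector $u_0\ne v_\rho(t_0,x_0)$. Let $\varphi\ge0$ be a narrow bump at $\exp_{x_0}((1-t_0)u_0)$, scaled so that $\rho+\varphi\in\mathcal U$. Near $(t_0,x_0)$, only vectors close to $u_0$ contribute to $p_\varphi$ and $j_\varphi$. These vectors are interior to $\Omega_{t,x}$. Hence $p_\varphi,j_\varphi$ are smooth there, and $j_\varphi/p_\varphi\ne v_\rho$, which gives $v_{\rho+\varphi}\ne v_\rho$. By linearity,
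$$p_\rho\,(v_{\rho+\varphi}-v_\rho)=j_\varphi-p_\varphi v_{\rho+\varphi}.$$
Thus $p_\rho$ is locally a smooth function of $(t,x,v_\rho,v_{\rho+\varphi})$.

The Moser estimate $\|F(\cdot,f)\|_{H^m}\le C(\|f\|_\infty)(1+\|f\|_{H^m})$ and compactness now give $p_\rho\in\mathcal X$. Since $\mathcal U$ spans $C^\infty(\mathcal M)$, this contradicts the hypothesis. All the closed sets above are therefore nowhere dense. ∎

**Lemma 2** (Perturbing segments). *Let $\sigma_0,\dots,\sigma_k$ be distinct segments from $z$ to $y$. Arbitrarily $C^\infty$-small changes of metric can do the following.*

*(a) Make them nonconjugate and the only segments from $z$ to $y$, without changing their directions.*

*Once (a) holds, let $\ell_i$ be the smooth length function of $\sigma_i$ as its endpoints vary. Changes supported near the midpoint of $\sigma_0$, preserving all lengths, can also:*

*(b) turn either $\xi_0$ or $\eta_0$ along any short smooth path, fixing all other directions;*

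*(c) increase $\nabla_y^2\ell_0$ by a form positive definite on $\eta_0^\perp$, fixing all directions.*

*Proof.* (a) Use $e^{2sf}g$ with $s>0$ small. Take $f\ge0$ vanishing exactly on $\bigcup\sigma_i$, with positive definite normal Hessian near each midpoint. Every other old segment becomes longer. The nonnegative index form of $\sigma_i$ gains a positive multiple of $\int\nabla^2f(V,V)$, which is positive on every nonzero normal Jacobi field. So the new index form is definite.

(b) Follow the geodesic from $z$ with the new direction, and merge it into $\sigma_0$ inside a small ball about the midpoint. This curve is an unparametrized geodesic of $e^{2f}g$ when the normal part of $\nabla f$ equals its curvature vector. Prescribe that derivative, with $f$ supported in the ball, and choose the values of $f$ along the curve to restore its length. All choices are small and smooth in the parameter. By nonconjugacy and compactness, no other segment appears. The case of $\eta_0$ is symmetric.

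(c) Use the factor from (a), cut off near the midpoint of $\sigma_0$. For $a\perp\eta_0$, the value $\nabla_y^2\ell_0(a,a)$ is the minimum of the index form over normal fields with end values $0,a$. For $a\ne0$ the minimizer is a nonzero Jacobi field, so the minimum strictly increases. ∎

## B PROOF OF THEOREM 1

Fix an orientation of $\mathcal M$.

### B.1 STEP 1: BRANCH POINTS FOR ALMOST EVERY BASE POINT

**Lemma 3.** *There are a countable family $\mathcal Y$ of locally defined, locally Lipschitz maps and a Borel set $\mathcal Z\subset\mathcal M$ of full measure with the following property. If $z\in\mathcal Z$ is joined to $y$ by at least three segments, then $y=Y(z)$ for some $Y\in\mathcal Y$. Every such $Y$ is differentiable at $z$, and there is a vector $a$ with*
$$\xi=DY(z)^{\mathsf T}\eta+a\quad\text{for all segments from }z\text{ to }y. \tag{3}$$
*If three of these segments are conjugate, then $DY(z)$ is an isometry and $a=0$.*

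*Proof.* Cover the complement of the diagonal by countably many products $U\times B$ of coordinate discs, such that $f=\operatorname{dist}-C(|z|^2+|y|^2)$ is concave on $U\times\bar B$. The functions
$$\phi_q(z)=\max_{y\in\bar B}\,[f(z,y)-q\cdot y]$$
are concave. Let $\mathcal Y$ consist of the maps with components $Y_k=(\phi_q-\phi_{q+\epsilon e_k})/\epsilon$, for rational $q$ and $\epsilon>0$, restricted to $Y^{-1}(B)$.

Three distinct unit vectors are not collinear. So if three segments join $z$ to $y$, the superdifferential of $f(z,\cdot)$ at $y$ contains some rational triple $q,q+\epsilon e_1,q+\epsilon e_2$. The corresponding map satisfies $Y(z)=y$.

Each $Y$ has components that are differences of convex functions. This local property is preserved by composition (Hartman, 1959), so it also holds for $\operatorname{dist}(\cdot,Y(\cdot))$. By Alexandrov's theorem, all these functions have second-order Taylor expansions, wherever they are defined, on a common set $\mathcal Z$ of full measure.

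Fix $z\in\mathcal Z$ and a segment from $z$ to $Y(z)$. Let $m(w)$ be the unit-speed geodesic normal to it at its midpoint $m(0)$. The function
$$\Phi(z',w)=\operatorname{dist}(z',m(w))+\operatorname{dist}(m(w),Y(z'))-\operatorname{dist}(z',Y(z'))$$
is nonnegative, vanishes at $(z,0)$, and has a second-order expansion there. Put $A=DY(z)^{\mathsf T}$. The vanishing of the gradient gives (3), with $a=-\nabla[\operatorname{dist}(\cdot,Y(\cdot))](z)$. The map $A$ is invertible because the $\xi$'s are not collinear.

If the segment is conjugate, then $\partial_w^2\Phi(z,0)=0$. Nonnegativity forces the mixed term to vanish, so $A\dot\eta=\dot\xi$. Here the dots are the $w$-derivatives of the end directions of the broken geodesic through $m(w)$. Since $\dot\eta\ne0$ and $\xi\cdot\dot\xi=0$, the function $|A\eta+a|^2-1$ on the unit circle has a double zero at this direction.

This function is a trigonometric polynomial of degree at most two. Three double zeros make it vanish identically, which gives $a=0$ and $A^{\mathsf T}A=I$. ∎

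### B.2 STEP 2: POLYGONS AND THEIR SIGNS

For $z\in\widetilde{\mathcal M}$, call $y$ a *vertex* if $|\Lambda(z,y)|\ge3$.

Two segments of the same class form a null-homotopic simple closed curve, which bounds a disc. Any segment with the same endpoints that enters this disc stays inside it, and so has the same class. It follows that the classes occupy disjoint closed arcs, both in the circle of $\xi$'s and in the circle of $\eta$'s. Thus $\Lambda(z,y)$ has two cyclic orders.

Let $P_y$ be a polygon inscribed in a circle, with corners labelled by $\Lambda(z,y)$ in the $\eta$-order. A triple of corners is *positive* if its two cyclic orders agree, and *negative* otherwise.

**Lemma 4** (Subdivision). *Let $y_1$ be a vertex for $(g_1,z_1)$. A small closed disc $B$ about $y_1$ contains no other vertex. For $(g,z)$ close to $(g_1,z_1)$, the sets $\Lambda(z,y)$ at the vertices $y\in B$ are the corner sets of a subdivision of $P_{y_1}$ by diagonals. They inherit both cyclic orders.*

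*Proof.* *Isolation.* For $\gamma\in\Lambda(z_1,y_1)$, consider the unit vectors $a$ for which $\min_\eta\eta\cdot a$ is attained in class $\gamma$. These sets are consecutive closed arcs covering the circle. Enlarge them slightly to open arcs $A_\gamma$, so that only consecutive arcs meet and no three meet.

By (2), if $B$ is small, $y\in B\setminus\{y_1\}$ and $\gamma\in\Lambda(z_1,y)$, then the direction of $y$ from $y_1$ lies in $A_\gamma$. Hence $y_1$ is the only vertex in $B$. As $(g,z)\to(g_1,z_1)$, vertices in $B$ tend to $y_1$, and their segments subconverge within their classes. So the cyclic orders are inherited.

*Covering.* For $(g,z)$ close to $(g_1,z_1)$, define $f_\epsilon:B\to P_{y_1}$ by averaging the corners with weights $(\epsilon+\min_\delta d_\delta-d_\gamma)_+$. For small $\epsilon$, the weight of $\gamma$ on $\partial B$ is supported in $A_\gamma$. So $f_\epsilon$ maps $\partial B$ to $\partial P_{y_1}$ with degree $\pm1$, and it is onto.

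Letting $\epsilon\to0$ shows that the convex hulls of the sets $\Lambda(z,y)$, $y\in B$, cover $P_{y_1}$. There are only finitely many possible hulls, so those with at least three corners already cover.

*Disjointness.* Suppose that $(g_n,z_n)\to(g_1,z_1)$ and that distinct vertices $y_n,y_n'\in B$ have hulls with overlapping interiors. We may assume that both corner sets are fixed. In a chart, semiconcavity gives
$$(\eta-\eta')\cdot(y_n-y_n')\le C|y_n-y_n'|^2$$
for terminal covectors $\eta$ at $y_n$ and $\eta'$ at $y_n'$. Choose one segment in each class at each vertex, divide by $|y_n-y_n'|$, and pass to a subsequential limit. The two sets of limiting directions lie on opposite closed sides of a line. They therefore lie in two arcs sharing only endpoints. This remains true when the arc of each class is collapsed to its corner. So the hulls have disjoint interiors, a contradiction. ∎

Let $C_k$ be the abelian group generated by symbols $[\gamma_0,\dots,\gamma_k]$, taken to be alternating and invariant under left multiplication. Since $\Gamma$ is torsion-free, $C_1$ is free, with one generator for each pair $\{\gamma,\gamma^{-1}\}$, $\gamma\ne e$.

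By Lemma 4 there are finitely many $\Gamma$-orbits of vertices. Choose one vertex in each orbit, triangulate its polygon by diagonals, and orient the triangles by the $\eta$-order. Let $c^+,c^-\in C_2$ be the sums of the positive and of the negative triangles.

**Lemma 5** (Counting). *There are $2h$ positive and $2h-2$ negative triangles, and $\partial c^-\ne0$.*

*Proof.* Go around a polygon in the $\eta$-order and add the counterclockwise angles, in $(0,2\pi)$, between successive representatives $\xi$. Call the total $2\pi w$. Cutting along a diagonal gives $w=w'+w''-1$. A positive triangle has $w=1$ and a negative one has $w=2$. Hence every triangulation of the polygon has exactly $w-1$ negative triangles.

Let $g_*$ be the hyperbolic metric obtained by gluing opposite sides of the regular $4h$-gon with angles $2\pi/4h$, and let $o$ be its centre. Assign to $[\gamma_0,\gamma_1,\gamma_2]$ the signed $g_*$-area of the geodesic triangle with corners $\gamma_io$. This is a cocycle, and its absolute value on each triangle is less than $\pi$. The triangles of a cycle glue to a closed oriented surface mapping to $\mathcal M$. So the area of a cycle is a multiple of $(4h-4)\pi$.

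The two counts, the boundary of $c^++c^-$ and its area do not depend on the triangulations. By Lemma 4 they are locally constant in $(g,z)$. The space of such pairs is connected, so we may compute them at $(g_*,o)$.

There the Dirichlet domain is the $4h$-gon, and there is one orbit of vertices. The dual polygon is again a fundamental polygon. Thus $c^++c^-$ is a cycle of $4h-2$ triangles, with area $(4h-4)\pi$. One counterclockwise step around the vertex takes corner $i$ of the Dirichlet domain to corner $i+2h-1$. So $w=2h-1$, which gives the counts.

Suppose that $c^-$ is a cycle. Its area has absolute value less than $(2h-2)\pi$, so it is zero. Then $(4h-4)\pi=\operatorname{Area}(c^+)<2h\pi$, contradicting $h\ge2$. ∎

### B.3 STEP 3: A NONCONJUGATE FAMILY THAT REVERSES ORIENTATION

**Lemma 6.** *There are $Y\in\mathcal Y$, a smooth local inverse $\lambda(z,y)\in T_z\mathcal M$ of the exponential map, and a Borel set $Z\subset\mathcal Z$ of positive measure with the following property. For $z\in Z$, we have $\det DY(z)<0$, and*
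$$x_t(z)=\exp_z\big(t\lambda(z,Y(z))\big),\qquad 0\le t\le1,$$
*is one of at least three segments from $z$ to $Y(z)$.*

*Proof.* By (3), when $z$ lies over $\mathcal Z$, all triples at a given vertex have the sign of $\det DY(z)$. So we may speak of negative vertices. The chain $b(z)=\partial c^-$ is the sum of the boundaries of their polygons.

Suppose that the lemma fails. Countably many local inverses cover all nonconjugate segments. Hence, for $z$ in a $\Gamma$-invariant set $\mathcal Z'\subset\widetilde{\mathcal M}$ of full measure lying over $\mathcal Z$, every segment to a negative vertex is conjugate. By Lemma 3, all segments to such a vertex satisfy $\xi=S\eta$ for one orientation-reversing linear isometry $S$. We show that $b$ is constant on $\mathcal Z'$.

Call an orientation-reversing linear isometry $S$ a *mirror* at $(z,y)$ if at least three segments satisfy $\xi=S\eta$. The difference of two distinct plane reflections is invertible. So if a pair has two mirrors, its supergradients $(-\xi,\eta)$ affinely span $\mathbb R^4$. A concave function has only countably many points whose superdifferential has interior, since these interiors are disjoint. Thus, for $z_1$ outside a countable set, every pair $(z_1,y_1)$ has at most one mirror.

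Fix such a $z_1$, a vertex $y_1$, and its disc $B$. Let $Q$ be the set of classes containing a segment with $\xi=S\eta$, where $S$ is the mirror at $(z_1,y_1)$. Put $Q=\emptyset$ if there is no mirror. For $z\in\mathcal Z'$ close to $z_1$, every negative vertex in $B$ has all its corners in $Q$. Otherwise a subsequential limit of their mirrors would be a mirror at $(z_1,y_1)$ involving a class outside $Q$.

If $|Q|\le2$, there are therefore no negative vertices in $B$. If $|Q|\ge3$, every triple in $Q$ is negative. Some triangulation of $P_{y_1}$, and hence every one, then has at least $|Q|-2$ negative triangles. Apply this to a triangulation refining the subdivision of Lemma 4. Its negative triangles have corners in $Q$ and disjoint interiors, so they must tile $\operatorname{conv}Q$.

In both cases the contribution of $B$ to $b(z)$ does not depend on $z$. So $b$ is constant on $\mathcal Z'$ near $z_1$. The set $\mathcal Z'$ is dense, and the complement of a countable subset of the plane $\widetilde{\mathcal M}$ is connected. Hence $b$ is constant on $\mathcal Z'$.

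Finally, $\Lambda(\delta z,y)=\Lambda(z,y)\delta^{-1}$. So $b(\delta z)$ is obtained from $b(z)$ by the substitution $[e,\gamma]\mapsto[e,\delta\gamma\delta^{-1}]$. Every nontrivial conjugacy class of $\Gamma$ is infinite, while $b$ has finite support. Therefore $b=0$, contradicting Lemma 5. ∎

### B.4 STEP 4: SINGULAR CONTRIBUTIONS HAVE ONE SIGN

**Lemma 7.** *The function $\tau$ is locally semiconcave for $0<t<1$.*

*Proof.* Let $q=(t,x,\theta,r)$ be close to a point $q_0$ at which $r=\tau$, and let $z,y$ be the endpoints of the geodesic $q$. Put
$$G(q,m)=\operatorname{dist}(z,m)+\operatorname{dist}(m,y)-r.$$
This function is smooth near $(q_0,m)$ whenever $m$ is interior to a segment from $z_0$ to $y_0$. There,
$$\partial_rG=-t(1-\cos\phi)-(1-t)(1-\cos\psi), \tag{4}$$
where $\phi,\psi$ are the angles at $z,y$ between the geodesic $q$ and the broken geodesic through $m$.

On a short transversal $m=\exp_x(w\theta^\perp)$, both $G$ and $\partial_wG$ vanish at $w=0$. So $G=w^2H(q,w)$ with $H$ smooth. Since $\phi\ge c|w|$, (4) gives $\partial_rH\le-c'<0$.

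Geodesics close to $q_0$ cross this transversal. The midpoints of the remaining segments from $z_0$ to $y_0$ have a compact neighbourhood $K$ on which $G$ is smooth and $\partial_rG\le-c''<0$. By compactness, for $q$ close to $q_0$, every segment from $z$ to $y$ meets the transversal or $K$.

Hence $q$ minimizes exactly when all the functions $H(q,w)$ and $G(q,m)$, $m\in K$, are nonnegative. Discard those that are bounded away from zero at $q_0$. The implicit function theorem then expresses $\tau$ as a minimum of functions with uniformly bounded $C^2$ norms. ∎

Identify $\theta$ with an angle in a local orthonormal frame. Then (1) becomes
$$p_\rho=\int_0^{2\pi}R\,d\theta,\qquad R=\Psi(t,x,\theta,\tau),\qquad\Psi=\int_0^r\rho_0\,\rho\,J\,r'\,dr'. \tag{5}$$
Since $\partial_r\Psi\ge0$ at $r=\tau$, the function $R$ is locally semiconcave too.

### B.5 STEP 5: CONCLUDE PARTS (a) AND (b)

Take the family of Lemma 6. Let $\theta_t(z)$ be its direction at time $t$, and put
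$$F_t=(x_t,\theta_t),\qquad \Delta(t,z)=\det Dx_t(z).$$
The map $F_t$ is injective on $Z$, because $(x,\theta)$ determines the length $\tau$ and hence the initial point.

*Tangent planes.* Fix $z\in Z$ and two other segments to $Y(z)$, with midpoints $m_1,m_2$. Give index $0$ to the segment of the family. By (4), the equations $G(\cdot,m_i)=0$ define smooth functions $\tau_i\ge\tau$, with equality at $F_t(z)$.

Segment $0$ is nonconjugate, so the endpoints are local coordinates on the space of $(x,\theta,r)$. In these coordinates,
$$dG(\cdot,m_i)=(\xi_0-\xi_i,\ \eta_i-\eta_0),\qquad i=1,2.$$
These two covectors are independent, and by (3) their common kernel is the graph of $DY(z)$. They are also nonzero multiples of $dr-d\tau_i$. Therefore $DF_t(z)$ is injective, with image $\ker n$, where $n=d\tau_1-d\tau_2\ne0$. In particular,
$$\Delta(t,z)=0\iff\partial_\theta(\tau_1-\tau_2)=0. \tag{6}$$

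*A lower bound for second derivatives.* Fix a small chart $U$, a compact interval $I\subset(0,1)$, and $k\in\{1,2\}$. Using one-sided derivatives in the $k$th coordinate of $x$, define
$$W_k(t,z)=\big(\partial_k^-R-\partial_k^+R\big)(t,F_t(z))\cdot\big|\det(DF_t(z),\partial_k)\big|.$$
The first factor is at least $\partial_r\Psi\,|n(\partial_k)|$. Moreover $\partial_r\Psi>0$, since segment $0$ is nonconjugate.

For a constant $C$ and all $t\in I$, the distribution $C-\partial_k^2R$ is a nonnegative measure. On each line parallel to $\partial_k$, it dominates the jumps of $\partial_kR$. By the area formula it therefore dominates $(F_t)_\#(W_k\,dz|_Z)$. Integrating out $\theta$ gives
$$f_t:=2\pi C-\partial_k^2p_\rho(t,\cdot)\ \ge\ (x_t)_\#(W_k\,dz|_Z)\quad\text{on }U.$$

Suppose that $f_t\in L^2(U)$. The set $\{\Delta=0\}$ has null image, so $W_k=0$ almost everywhere on it. The area formula gives $f_t(x)\ge\sum_{x_t(z)=x}W_k/|\Delta|$. Squaring and applying the area formula again,
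$$\int_Uf_t^2\,dx\ \ge\int_{Z\cap x_t^{-1}(U)}\frac{W_k^2}{|\Delta|}\,dz, \tag{7}$$
with the convention $0/0=0$.

*Divergence.* Suppose that $p_\rho\in\mathcal H^2$. Use (7), Fubini's theorem and a countable family of charts and intervals. For almost every $z\in Z$, each function $W_k^2/|\Delta|$ is then locally integrable in $t$.

However, $\Delta(\cdot,z)$ is smooth, with $\Delta(0,z)>0>\Delta(1,z)$. So it vanishes at some $t_0\in(0,1)$. By (6), $n(\partial_\theta)=0$ at that time, and hence $n(\partial_k)\ne0$ for some $k$. For this $k$, the function $W_k$ is bounded below by a positive constant near $t_0$, while $|\Delta|\le C'|t-t_0|$. This contradicts integrability, so $p_\rho\notin\mathcal H^2$.

If $v_\rho$ were $C^3$ on $[0,1)\times\mathcal M$, uniqueness for the continuity equation would make $p_\rho$ the pushforward of $\rho_0$ under a $C^3$ flow. Then $p_\rho$ would be $C^2$, which is impossible. This proves (a).

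Part (b) follows from Lemma 1, with $\nu$ equal to Lebesgue measure on a compact interval $I$ for which $p_\rho\notin L^2(I;H^2)$.

### B.6 STEP 6: SHARPNESS

Let $g$ have negative curvature. Ordered triples of distinct geodesics with common endpoints and equal lengths form a smooth surface $\Sigma$, on which $z$ is a local coordinate. The triples of segments form a compact subset $\Sigma_0$.

Define $x_t$, $F_t$ and $\Delta$ on $\Sigma$ as above, and define $\tau_i$ by $\ell_i(z,y)=r$. The function $\Delta$ is nonzero at $t=0,1$. For $0<t<1$, the tangent plane computation shows that it is a nonvanishing smooth multiple of $E=\partial_\theta(\tau_1-\tau_2)$.

*Transversality.* We claim that at each zero over $\Sigma_0$, either $\partial_tE\ne0$ or some change of metric moves $E$ to first order. Let $V$ be the Jacobi field along geodesic $0$ obtained by varying $\theta$, with $x$ fixed and $r=\tau_1$. Then $V(t)=0$, both $V(0)$ and $V(1)$ are nonzero, and
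$$(\eta_i-\eta_0)\cdot V(1)=(\xi_i-\xi_0)\cdot V(0),\qquad i=1,2. \tag{8}$$

Turning $\xi_1$ by Lemma 2(b) leaves $\tau_2$ unchanged. It changes $\partial_\theta\tau_1$ at a nonzero rate unless $\xi_1\parallel V(0)$. The same reasoning applies to $\xi_2,\eta_1,\eta_2$.

In the only remaining case, $\xi_2=-\xi_1\parallel V(0)$ and $\eta_2=-\eta_1\parallel V(1)$. Adding the equations (8) shows that the tangential part of $V$ is constant, hence zero. So $\xi_1\perp\xi_0$ and $\eta_1\perp\eta_0$. Then, for this triple and all times,
$$E=\pm2\big(|\partial_\theta z|-|\partial_\theta y|\big).$$
By the Wronskian identity, $|\partial_\theta z|$ is the length at $x_t$ of the normal Jacobi field that vanishes at $z$ with unit derivative. In negative curvature its $t$-derivative is positive. Likewise, that of $|\partial_\theta y|$ is negative. Thus $\partial_tE\ne0$, proving the claim.

By compactness, finitely many perturbations suffice for all zeros. Parametric transversality gives arbitrarily close metrics for which $d\Delta\ne0$ at every zero in $[0,1]\times\Sigma_0$. This condition is open and analytic metrics are dense, so we may also take the metric analytic. For such a metric,
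$$\int_0^1\!\!\int_{\Sigma_0}|\Delta|^{1-q}\,dz\,dt<\infty\qquad(1<q<2). \tag{9}$$

*The upper bound.* Locally, $\tau$ is the minimum of finitely many analytic functions with pairwise distinct differentials. So the distributional Hessian of $R$ is a bounded function plus a bounded multiple of area measure on $F_t(\Sigma_0)$. The same holds for the analogue of (5) for $j_\rho$. Locally uniformly in $t\in(0,1)$, we obtain
$$|\nabla^2p_\rho|+|\nabla^2j_\rho|\le C+C\,(x_t)_\#(dz|_{\Sigma_0}).$$

For almost every $t$, the last measure has density $\sum_{x_t(z)=x}|\Delta|^{-1}$. The number of terms is bounded almost everywhere, because fibres of an analytic map on a compact subanalytic set have boundedly many components. The area formula and (9) give $\nabla^2p_\rho,\nabla^2j_\rho\in L^q_{\rm loc}((0,1)\times\mathcal M)$. Since $p_\rho,j_\rho$ are locally Lipschitz and $p_\rho>0$, the same holds for $\nabla^2v_\rho$.

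In dimension two, $W^{2,q}\subset H^{3-2/q}$. Interpolation gives
$$\|f\|_{H^{3q/2-1}}^2\le C\|f\|_{W^{2,q}}^q\|f\|_{L^2}^{2-q}.$$
Integrating in time and letting $q\uparrow2$ proves (c). ∎

## C PROOF OF THEOREM 2

We use the following classical observation here and in Appendix D.

(∗) *If $\Gamma$ is generated by elements that move every point by at most $2\operatorname{diam}\mathcal M$, then its centre has finite index.*

Indeed, the set of all such elements is finite and invariant under conjugation. The kernel of the conjugation action on this set is the centre.

**Step 1: for every metric, some pair has affinely dependent terminal directions.** Suppose not. For $\gamma\ne e$, consider the closed set
$$K_\gamma=\{z\in\widetilde{\mathcal M}:\{e,\gamma\}\subset\Lambda(z,y)\text{ for some }y\}.$$
Take such a pair $(z,y)$. By affine independence, there is a vector $a$ for which $\eta\cdot a$ equals, up to a common constant, $0$ on class $e$, $1$ on class $\gamma$, and $3$ on the other classes. Choose $a'$ similarly, with values $1,0,3$.

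Consider the path $s\mapsto\exp_y(\epsilon((1-s)a+sa'))$, $0\le s\le1$, for small $\epsilon$. By (2), $\Lambda\subset\{e,\gamma\}$ along this path, with $\Lambda=\{e\}$ at its start and $\Lambda=\{\gamma\}$ at its end. These conditions persist when $z$ moves slightly. By connectedness, both classes then occur at some point of the path.

So $K_\gamma$ is open, and it is either empty or all of $\widetilde{\mathcal M}$. The elements with $K_\gamma\ne\emptyset$ generate $\Gamma$, because the Dirichlet cells form a locally finite closed cover of a connected space. Now (∗) contradicts Assumption 2.

**Step 2: make the dependence nondegenerate.** Choose a minimal affinely dependent set $\eta_0,\dots,\eta_k$. Then $k\le d+1$. Up to scale, there is exactly one relation
$$\sum\alpha_i\eta_i=0,\qquad\sum\alpha_i=0,$$
and every $\alpha_i$ is nonzero. Put $N=\{\eta_i-\eta_0:1\le i\le k\}^\perp$. This space does not contain $\eta_0$, since $\eta_0\cdot(\eta_1-\eta_0)<0$.

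Apply the three parts of Lemma 2 in order. We obtain an arbitrarily close metric for which these are the only segments from $z$ to $y$, none is conjugate, and
$$\sum\alpha_i\xi_i\ne0,\qquad\sum\alpha_i\nabla_y^2\ell_i\big|_N\ \text{ is nondegenerate}. \tag{10}$$
For the last property, note that the form added in Lemma 2(c) is definite on $N$. Adding a small definite form to a symmetric form makes it nondegenerate.

**Step 3: a stable singularity.** For small $t$, parametrize geodesics close to $\sigma_0$ by their time-$t$ point $x$ and their endpoint $y$. Choose coordinates $x=(s,x')$ with $\partial_s\cdot\sum\alpha_i\xi_i\ne0$. Such a geodesic minimizes exactly when $G_i:=\ell_i-\ell_0\ge0$ for $1\le i\le k$.

Regard the $G_i$ as functions of $(s,y)$, with parameters $(g,t,x')$. At the original pair and $t=0$, their differentials are independent, and $\sum_{i\ge1}\alpha_i\,dG_i=\kappa\,ds$ with $\kappa\ne0$. Complete them to coordinates $(G,\omega)$, where $\omega\in\mathbb R^{d+1-k}$. Then:

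- every derivative $\partial s/\partial G_i=\alpha_i/\kappa$ is nonzero;
- $s|_{G=0}$ has a nondegenerate critical point, since its Hessian is $-\kappa^{-1}$ times the form in (10).

The second condition is empty when $k=d+1$. Both persist for nearby $(g,t,x')$.

Fix a nearby metric and a small $t_0>0$, and let $(s_0,x_0',y_0)$ be such a critical point. Take narrow bumps $\psi$ at $y_0$ and $\chi$ at $s_0$. On $\Omega_{t,x}$ we have $u=\log_x(y)/(1-t)$, so only the geodesics parametrized above contribute to $\chi p_\psi$. For $(t,x')$ close to $(t_0,x_0')$, formula (1) gives
$$\int e^{-i\zeta s}\chi(s)\,p_\psi(t,s,x')\,ds=\int_{G\ge0}e^{-i\zeta s(G,\omega)}a(G,\omega)\,dG\,d\omega.$$
The amplitude $a$ is smooth, compactly supported, and positive at the critical point.

Integrate by parts in $G_1,\dots,G_k$, and apply stationary phase in $\omega$. As $\zeta\to\infty$, the modulus of the integral is asymptotic to a positive multiple of
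$$\zeta^{-k-(d+1-k)/2}\ \ge\ \zeta^{-d-1}.$$
So $p_\psi$ is not $H^{d+1}$ on any of these lines. By Fubini's theorem, $p_\psi(t,\cdot)\notin H^{d+1}$ for all $t$ close to $t_0$. Lemma 1 transfers this to generic velocities. We have found an open set of such metrics arbitrarily close to any given metric. ∎

## D PROOF OF THEOREM 3

Fix $t\in(0,1)$. By Lemma 1 with $\nu=\delta_t$, it suffices to find one $\psi\in C^\infty(\mathcal M)$ for which $p_\psi(t,\cdot)$ is not smooth. Suppose that there is none.

**Step 1: isolate one face of $\Omega_{t,x}$.** By the closed graph theorem, $\psi\mapsto p_\psi(t,\cdot)$ is continuous from $C^\infty$ to $C^\infty$. Hence $x\mapsto p_{\psi_x}(t,x)$ is smooth for every smooth family $\psi_x$.

Near each point of $\Omega_{t,x}$, we have $J>0$ and $u=\log_x(y)/(1-t)$. So $\int_{\Omega_{t,x}}f(x,u)\,du$ is smooth in $x$ for every smooth $f$ supported near such a point. Taking $f=r^{1-d}\partial_r\Theta$ shows that $\int\Theta(x,\theta,\tau)\,d\theta$ is smooth.

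Near a boundary point, $\tau=\min_l\tau_l$, with one analytic function $\tau_l$ for each of the finitely many other segments with the same endpoints. Choose
$$\Theta=\chi(x,\theta)\prod_{l\ne i}(\tau_l-r),$$
with a bump $\chi\ge0$, and cut it off in $r$ away from the boundary. We conclude that
$$A_i(x)=\int\chi(x,\theta)\prod_{l\ne i}(\tau_l-\tau_i)_+\,d\theta\quad\text{is smooth}. \tag{11}$$

**Step 2: faces cannot disappear.** Lift geodesics through $x\in\widetilde{\mathcal M}$. Let $U_\gamma$ be the set of $x$ for which some $u\in\partial\Omega_{t,x}$ has exactly one competing segment, and that segment has class $\gamma$.

Let $x_0\in\overline{U_\gamma}$. By compactness, there are $\theta_0$ and a competitor $i$ of class $\gamma$ such that $(x_0,\theta_0)$ lies in the closure of $\{\tau_i<\tau_l\text{ for all }l\ne i\}$. The curve selection lemma gives an analytic arc $(x(s),\theta(s))$ that starts at $(x_0,\theta_0)$ and lies in this set for $s>0$. Along it, $\tau_l-\tau_i\ge cs^m$ for some $m$.

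Take $\chi(x_0,\theta_0)>0$. Since the $\tau_l$ are Lipschitz, $A_i(x(s))\ge c's^{m'}$ for some $m'$. By (11), some derivative of $A_i$, possibly of order zero, is then nonzero at $x_0$, and hence near $x_0$. So the set $\{A_i>0\}\subset U_\gamma$ is dense near $x_0$.

Thus $\overline{U_\gamma}$ is open and closed. If $U_\gamma$ is nonempty, it is dense, and $\gamma$ moves every point by at most $2\operatorname{diam}\mathcal M$.

**Step 3: conclude.** Fix $z$. Three distinct unit vectors are affinely independent, so the points reached by at least three segments lie locally in finitely many submanifolds of codimension two. Any two points of $\Gamma z$ can be joined by a path avoiding these points. Reading off the Dirichlet cells along such paths shows that the elements with $U_\gamma\ne\emptyset$ generate $\Gamma$. By (∗), this contradicts Assumption 2.

In nonpositive curvature there are no conjugate points, and $\Gamma$ is torsion-free. If all velocities are smooth, the centre of $\Gamma$ has finite index, so $\Gamma$ is abelian. The flat torus theorem then makes $\mathcal M$ a flat torus. The converse follows from Proposition 1. ∎

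## E PROOFS OF PROPOSITION 1 AND COROLLARY 1

*Proof of Proposition 1.* On a homogeneous manifold, choose isometries taking $x_0$ to $x$ that depend smoothly on $x$ near $x_0$. They turn (1) into an integral over $\Omega_{t,x_0}$. We also need to remove the dependence of this domain on $t$.

Let $\mathsf G$ be the isometry group and $\mathsf K$ the stabilizer of $x_0$. Generate the initial point as $kx_0$, with $k\in\mathsf G$ Haar distributed, and the initial velocity as $dk(u)$, with $u\in\Omega_{0,x_0}$. The condition $X_t=x$ becomes $k\exp_{x_0}(tu)=x$. Its solutions form a translate of $\mathsf K$ that depends smoothly on $(t,x,u)$. Integrating the smooth weights against Haar measure on this translate expresses $p_\rho$ and $j_\rho$ as integrals of smooth functions of $(t,x,u)$ over the fixed set $\Omega_{0,x_0}$. So they are smooth.

For the second statement, take a flat torus whose lattice has simplicial Delaunay cells, such as $A_d^*$. Then $\Omega_{t,x}$ is defined by finitely many inequalities $|u+\lambda|^2-|u|^2\ge0$, with $\lambda$ a nonzero lattice vector. At each boundary point, the active inequalities have linearly independent $u$-gradients.

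For a nearby metric, $\Omega_{t,x}$ is defined by the corresponding differences of squared lengths. These are smooth and close to the flat ones. By compactness, independence persists for all $(t,x)\in[0,1]\times T^d$. Use a partition of unity, and take the active constraints as part of a system of $u$-coordinates. Each piece of (1) becomes the integral of a smooth function over a fixed orthant, so it is smooth in $(t,x)$. ∎

*Proof of Corollary 1.* By (1), $p_\rho$ is bounded below on $[0,1]\times\mathcal M$.

(i) If $\mathcal E_{\rm approx}(\mathcal F)=0$, weak compactness gives $v_\rho\in L^2((0,1);H^2)$. This contradicts Theorem 1(b).

(ii) By Weyl's law, the $N$th eigenvalue has order $N$. An error $O(N^{-\beta/2})$ with $\beta>2$ would give
$$\|v_\rho\|_{L^2((0,1);H^2)}^2\le C\sum_{m\ge0}2^{2m}2^{-\beta m}<\infty,$$
which is the same contradiction. ∎
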